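# Understanding Sinkhorn GANs Beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator whose output is confined to an $r$-dimensional subspace must decide which directions of the data to keep. Under the squared Wasserstein loss it keeps the principal components, and for Gaussian data the Sinkhorn divergence is known to make the same choice. We ask what the Sinkhorn divergence chooses for other data. Among sub-Gaussian distributions, it agrees with principal component analysis on all linear images of the data exactly when the distribution is elliptical. On whitened data, where the unregularized loss cannot tell two subspaces apart, it finds the non-Gaussian part of the distribution. If that part has dimension at most $r$, then for every regularization strength each local minimizer contains it and is a global minimizer. This requires only finite second moments. We also show that independent non-Gaussian components are strict local minimizers, give conditions for their global optimality, and recover the non-Gaussian subspace of sub-Gaussian data in $\mathbb R^d$ from $n$ samples with squared error $\tilde O(d/n)$. The main tool is a Cramér–Rao inequality for entropic self-transport.

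## 1 Introduction

A generative adversarial network (GAN) learns to turn noise into realistic samples by minimizing a discrepancy from the target distribution (Goodfellow et al., 2014). Optimal transport supplies a common choice of discrepancy (Arjovsky et al., 2017). An entropic term makes it cheaper to evaluate (Cuturi, 2013), and the Sinkhorn divergence corrects the resulting bias (Genevay et al., 2018).

The choice among these losses matters most when the generator cannot reproduce the target. For low-rank linear generators and Gaussian data, Feizi et al. (2017) showed that the 2-Wasserstein GAN performs principal component analysis (PCA). Cho and Suh (2019) treated the 1-Wasserstein loss, and Huang et al. (2025) considered non-Gaussian data for one-dimensional and sliced losses. Reshetova et al. (2021) added regularization to the Gaussian benchmark. They proved that the entropic loss soft-thresholds the principal components, whereas the Sinkhorn divergence returns ordinary PCA. They note that the latter agreement does not hold in general, but do not say what replaces it.

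There is a long tradition of selecting directions by non-Gaussianity rather than variance. It includes projection pursuit (Huber, 1985), independent component analysis (Comon, 1994) and non-Gaussian component analysis (Blanchard et al., 2006). The closest analysis to ours is that of Goyal and Shetty (2019), who use Shannon entropy and its behavior under Gaussian noise. Optimal transport has also been used to design criteria for these tasks (Mukherjee et al., 2023; Jha et al., 2026), and Collas et al. (2023) proposed a variant of PCA based on the uncorrected entropic loss.

In this paper we show that the Sinkhorn GAN performs non-Gaussian component analysis, although its loss only asks it to fit the data. For smooth densities and vanishing regularization, a link is suggested by the appearance of Shannon entropy in the expansion of the entropic cost (Conforti and Tamanini, 2021). Our main theorem is exact at every regularization strength and needs no density. Its proof starts from the fact that the two ends of an optimal self-coupling become independent once their sum is observed in Gaussian noise. We also determine when the agreement with PCA persists, and bound the error of the empirical solution.

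## 2 Preliminaries

All random vectors have finite second moments, and the population target $Y\in\mathbb R^d$ has mean zero. We call $Y$ *white* if its covariance is $I_d$, and *sub-Gaussian* if $\mathbb Ee^{\langle t,Y\rangle}\le e^{\sigma^2|t|^2/2}$ for some $\sigma$ and all $t$. We write $\Pi_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$, and $Y_{\mathcal S}=\Pi_{\mathcal S}Y$. For subspaces of equal dimension, $\operatorname{dist}(\mathcal S',\mathcal S)=\|\Pi_{\mathcal S^\perp}\Pi_{\mathcal S'}\|_F$.

### 2.1 Sinkhorn GANs of Rank $r$

For $\lambda>0$, the entropic Wasserstein cost and the Sinkhorn divergence are

$$W_{2,\lambda}^2(P_Z,P_Y)=\inf_\pi\ \mathbb E_\pi|Z-Y|^2+\lambda I_\pi(Z;Y),$$

$$S_\lambda(P_Z,P_Y)=W_{2,\lambda}^2(P_Z,P_Y)-\tfrac12W_{2,\lambda}^2(P_Z,P_Z)-\tfrac12W_{2,\lambda}^2(P_Y,P_Y).$$

Here $\pi$ ranges over couplings and $I$ is mutual information.

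Let $X\sim\mathcal N(0,I_r)$. The *Sinkhorn GAN of rank $r$* minimizes $S_\lambda(P_{G(X)},P_Y)$ over generators $G(x)=Ug(x)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $g$ is any square-integrable map. This models an expressive network with a narrow final linear layer. It can generate every square-integrable law on an $r$-dimensional subspace.

If $Z$ lies in a subspace $\mathcal S$, then

$$S_\lambda(P_Z,P_Y)=S_\lambda(P_Z,P_{Y_{\mathcal S}})+L_\lambda(\mathcal S),\tag{1}$$

where

$$L_\lambda(\mathcal S)=\mathbb E|Y_{\mathcal S^\perp}|^2+\tfrac12W_{2,\lambda}^2(P_{Y_{\mathcal S}},P_{Y_{\mathcal S}})-\tfrac12W_{2,\lambda}^2(P_Y,P_Y).$$

This identity comes from the proof of Theorem 2 of Reshetova et al. (2021), and it does not use Gaussianity. The quadratic cost splits orthogonally, and $I(Z;Y)\ge I(Z;Y_{\mathcal S})$, with equality when $Z-Y_{\mathcal S}-Y$ is a Markov chain.

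The first term on the right of (1) is positive unless $Z$ and $Y_{\mathcal S}$ have the same law (Lemma 1). The GAN therefore learns a projection of the data, and it chooses the subspace by minimizing $L_\lambda$. Without regularization the corresponding loss is $\mathbb E|Y_{\mathcal S^\perp}|^2$, which gives PCA for every target.

### 2.2 The Non-Gaussian Subspace

Let $Y$ have covariance $vI_d$ with $v>0$. A unit vector $u$ is a *Gaussian direction* if $\langle u,Y\rangle$ is Gaussian and independent of $Y_{u^\perp}$. In terms of the characteristic function $\chi$ of $Y$, this means

$$\partial_u\chi(t)=-v\langle u,t\rangle\chi(t)\quad\text{for all }t.$$

The condition is linear in $u$, so the Gaussian directions are the unit vectors of a subspace. Its orthogonal complement $\mathcal T$ is the *non-Gaussian subspace*. Integrating the condition shows that $Y_{\mathcal T^\perp}$ is Gaussian and independent of $Y_{\mathcal T}$. The vector $Y_{\mathcal T}$ has no Gaussian direction in $\mathcal T$.

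## 3 Population Solution for Non-Gaussian Data

We first determine how far the agreement with PCA extends. A vector $Y$ with nonsingular covariance $K_Y$ is *elliptical* if the law of $K_Y^{-1/2}Y$ is invariant under orthogonal maps.

**Theorem 1.** *Fix $\lambda>0$ and $d\ge2$. Let $Y$ be sub-Gaussian with nonsingular covariance. The following are equivalent.*

*(a) $Y$ is elliptical.*

*(b) For every invertible $A$ and every $r$, each $r$-PCA subspace of $AY$ is optimal for the Sinkhorn GAN with target $AY$.*

*(c) Statement (b) holds for $r=1$.*

To see what else the loss responds to, we whiten the data. The unregularized loss then equals $d-r$ on every subspace. Our main result describes how the Sinkhorn divergence breaks this tie.

**Theorem 2.** *Let $Y$ be white, with non-Gaussian subspace $\mathcal T$, and let $\lambda>0$. Every local minimizer $\mathcal S$ of $L_\lambda$ among $r$-dimensional subspaces satisfies*

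$$\mathcal S\subseteq\mathcal T\qquad\text{or}\qquad\mathcal T\subseteq\mathcal S.$$

*If $r\ge\dim\mathcal T$, the local minimizers are exactly the $r$-dimensional subspaces containing $\mathcal T$, and all of them are global minimizers.*

Thus the generator spends no dimension on Gaussian noise until it has captured all the non-Gaussian structure. The target may be discrete or heavy-tailed, and it may share any finite number of moments with a Gaussian.

The correction terms in $S_\lambda$ are needed for this conclusion. If $Y$ consists of independent random signs, the Donsker–Varadhan inequality gives

$$W_{2,\lambda}^2(P_Z,P_Y)\ge d+(1-2/\lambda)\mathbb E|Z|^2.$$

For $\lambda>2$ the uncorrected entropic GAN therefore outputs only $Z=0$.

Inside $\mathcal T$, the Sinkhorn GAN favors independent components.

**Theorem 3.** *Let $Y$ be white and $\lambda>0$. Suppose $Y_{\mathcal S}$ is independent of $Y_{\mathcal S^\perp}$ and has no Gaussian direction in $\mathcal S$. Then there is $c>0$ such that, for all $\mathcal S'$ near $\mathcal S$,*

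$$L_\lambda(\mathcal S')\ge L_\lambda(\mathcal S)+c\operatorname{dist}^2(\mathcal S',\mathcal S).$$

The next result concerns global minimizers. The loss is equivariant under rotations, so we may take the unknown source directions to be the coordinate axes.

**Theorem 4.** *Let $Y$ be white with independent coordinates, not all Gaussian. For $r=1$, every global minimizer of $L_\lambda$ is a coordinate axis in each of the following cases.*

*(a) The non-Gaussian coordinates are symmetric and identically distributed, and $\lambda>0$ is arbitrary.*

*(b) $Y$ is sub-Gaussian and $\lambda$ is sufficiently large.*

*Moreover, if at most one coordinate is Gaussian, then for every $\lambda>0$ the orthonormal bases minimizing $\sum_{j=1}^dL_\lambda(\mathbb Ru_j)$ are exactly the signed permutations of the coordinate basis.*

### 3.1 Proofs of Theorems 1–4

Define

$$V(Z)=\max_\pi\ \mathbb E_\pi\langle Z,Z'\rangle-I_\pi(Z;Z'),$$

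where $\pi$ couples $P_Z$ with itself. With $\beta=2/\lambda$, rescaling gives

$$\beta L_\lambda(\mathcal S)=V(\sqrt\beta\,Y)-V(\sqrt\beta\,Y_{\mathcal S}).\tag{2}$$

The GAN thus maximizes $V$ over projections.

The functional $V$ is invariant under linear isometries. It is also continuous in $L^2$. Indeed, passing both ends of a coupling independently through the channel $P_{\tilde Z|Z}$ does not increase mutual information, so

$$|V(Z)-V(\tilde Z)|\le\|Z-\tilde Z\|_{L^2}\big(\|Z\|_{L^2}+\|\tilde Z\|_{L^2}\big).$$

We use the structure theorem for entropic transport (Nutz, 2021, Theorem 4.2). For a cost that is integrable under the product of the marginals, it characterizes the optimal coupling by an exponential density with integrable potentials, unique up to a constant. In our symmetric case, the optimal coupling of $\mu=P_Z$ is the unique coupling of the form

$$\pi(dx,dy)=e^{\langle x,y\rangle}\rho(dx)\rho(dy),\qquad\rho=e^{-\varphi}\mu.$$

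We call $\varphi$ the *potential* of $Z$. It satisfies

$$V(Z)=2\mathbb E\varphi(Z),\qquad\varphi(x)=\log\int e^{\langle x,y\rangle}\rho(dy),$$

and we use the second formula to define it everywhere. Potentials add over independent blocks. Substitution shows that the potential of a centered isotropic Gaussian has the form $a|x|^2+b$.

Let $\gamma$ be the standard Gaussian measure, and put

$$k_x(w)=e^{\langle x,w\rangle-|x|^2/2},\qquad f(w)=\int k_y(w)\rho(dy).$$

Since $\langle k_x,k_y\rangle_\gamma=e^{\langle x,y\rangle}$ in $L^2(\gamma)$, Tonelli's theorem gives

$$\|f\|_\gamma=1,\qquad e^{\varphi(x)}=\langle f,k_x\rangle_\gamma\le e^{|x|^2/2}.\tag{3}$$

In particular, $\rho$ is finite, and $\varphi$ and $f$ are smooth.

The first lemma collects supporting facts. Part (i) is a form of the convexity and positivity results of Feydy et al. (2019); see also the Hilbert space embedding of Lavenant et al. (2024). We include a proof under our moment assumption.

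**Lemma 1.** *Associate $(\varphi,f)$ with $Z\in\mathbb R^r$ and $(\tilde\varphi,\tilde f)$ with $\tilde Z\in\mathbb R^r$.*

*(i) We have $\mathbb Ee^{\varphi(\tilde Z)-\tilde\varphi(\tilde Z)}\le1$ and*

$$V(\tilde Z)\ge2\mathbb E\varphi(\tilde Z)+\|f-\tilde f\|_\gamma^2.\tag{4}$$

*Also $S_2(P_Z,P_{\tilde Z})\ge\|f-\tilde f\|_\gamma^2$, and $f=\tilde f$ only if $P_Z=P_{\tilde Z}$.*

*(ii) If $\mathbb E|Z|^2\le m$, then, with $C$ depending only on $m$,*

$$-\tfrac12|x|^2-m\le\varphi(x)\le\tfrac12|x|^2,\qquad|\nabla\varphi(x)|\le C(1+|x|),$$

$$|\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle|\le C(1+|x|^2)|h|^2.$$

*(iii) If $Z_n\to Z$ in $L^2$, their potentials converge to $\varphi$ locally uniformly, together with their first two derivatives.*

*Proof.* By (3),

$$\mathbb Ee^{\varphi(\tilde Z)-\tilde\varphi(\tilde Z)}=\langle f,\tilde f\rangle_\gamma=1-\tfrac12\|f-\tilde f\|_\gamma^2.$$

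The inequality $t\le e^t-1$ gives (4). For any coupling, the Donsker–Varadhan inequality gives

$$\mathbb E\langle Z,\tilde Z\rangle-I(Z;\tilde Z)\le\tfrac12V(Z)+\tfrac12V(\tilde Z)+\log\langle f,\tilde f\rangle_\gamma.$$

Hence $S_2\ge-2\log\langle f,\tilde f\rangle_\gamma\ge\|f-\tilde f\|_\gamma^2$. Finally, $f$ is the Laplace transform of $e^{-|y|^2/2}\rho(dy)$, so it determines $\rho$, $\varphi$ and $\mu$.

For (ii), Jensen's inequality gives

$$\varphi(x)\ge\langle x,\mathbb EZ\rangle-\tfrac12V(Z).\tag{5}$$

Together with $V(Z)\le m$ and (3), this bounds $\varphi$. Convexity then bounds its gradient.

The Hessian of $\varphi$ at $x$ is the covariance of the probability measure $e^{\langle x,y\rangle-\varphi(x)}\rho(dy)$. For a unit vector $u$ and $s=(1+|x|)^{-1}$, the inequality $t^2\le e^t+e^{-t}$ yields

$$s^2\partial_u^2\varphi(x)\le e^{\varphi(x+su)-\varphi(x)}+e^{\varphi(x-su)-\varphi(x)}\le C.$$

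This proves the remainder bound for $|h|\le1$. For $|h|>1$, use the gradient bound.

For (iii), inequality (4) gives $\|f_n-f\|_\gamma^2\le V(Z_n)-2\mathbb E\varphi(Z_n)\to0$. Now differentiate the identity in (3) and use the lower bound in (ii). ∎

Applying (4) with the potential of the product of the coordinate laws shows that

$$V(Z)\ge\sum_jV(Z_j),\quad\text{with equality exactly when the }Z_j\text{ are independent.}\tag{6}$$

The next inequality is the central step.

**Lemma 2 (Cramér–Rao inequality for self-transport).** *Let $Z$ have mean zero, covariance $\beta I_r$ and potential $\varphi$. For every unit vector $u$,*

$$Q(u):=\mathbb E\big[\langle u,Z\rangle\,\partial_u\varphi(Z)\big]-\beta\,\mathbb E\,\partial_u^2\varphi(Z)\ge0.$$

*If $Q(u)=0$, then $u$ is a Gaussian direction of $Z$.*

*Proof.* Take $u=e_1$. Let $(Z,Z')$ be the optimal self-coupling and put $a=\mathbb EZ_1Z_1'$. We have

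$$\partial_1\varphi(Z)=\mathbb E[Z_1'\mid Z],\qquad\partial_1^2\varphi(Z)=\operatorname{Var}(Z_1'\mid Z).$$

Thus $a=\mathbb E[Z_1\partial_1\varphi(Z)]$, and Cauchy–Schwarz gives

$$\beta\,\mathbb E\partial_1^2\varphi(Z)=\beta^2-\beta\,\mathbb E(\partial_1\varphi(Z))^2\le\beta^2-a^2.\tag{7}$$

Let $W=Z+Z'+N$, with $N$ an independent standard Gaussian. This is the Hubbard–Stratonovich device: the joint law of $(Z,Z',W)$ is

$$k_x(w)k_y(w)\,\rho(dx)\rho(dy)\gamma(dw).$$

Given $W$, the vectors $Z$ and $Z'$ are therefore independent and identically distributed. A second application of Cauchy–Schwarz gives

$$a=\mathbb E\big(\mathbb E[Z_1\mid W]\big)^2\ge\frac{(\mathbb EZ_1W_1)^2}{\mathbb EW_1^2}=\frac{(\beta+a)^2}{2\beta+2a+1}.\tag{8}$$

Rearranging yields $a\ge\beta^2-a^2$. With (7), this proves $Q(e_1)\ge0$.

If $Q(e_1)=0$, then (8) is an equality. Hence $\mathbb E[Z_1\mid W]=cW_1$, where $c=(\beta+a)/(2\beta+2a+1)\in(0,\frac12)$. This conditional expectation equals $\partial_1\log f(W)$, and $W$ has a positive density. It follows that

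$$f(w)=e^{cw_1^2/2}f(0,w_2,\dots,w_r).$$

By uniqueness of Laplace transforms, $\rho$ is a product measure whose first factor is proportional to a centered Gaussian. Then $\varphi$ is a multiple of $x_1^2$ plus a function of the other coordinates. So $\mu=e^\varphi\rho$ is also a product with a Gaussian first factor. ∎

To explain the name, suppose $Z$ has a density $p$ that varies slowly on the unit scale. Formally $\varphi\approx\frac12|x|^2+\frac12\log p+\text{const}$, and the lemma says that variance times Fisher information is at least one. We do not use this approximation.

*Proof of Theorem 2.* Let $\mathcal S$ be a local minimizer. Choose an orthonormal basis $u_1,\dots,u_r$ of $\mathcal S$ that diagonalizes the quadratic form $|\Pi_{\mathcal T}u|^2$. The projections of these vectors onto $\mathcal T$ are pairwise orthogonal, and so are their projections onto $\mathcal T^\perp$. Put $Z_j=\sqrt\beta\langle u_j,Y\rangle$, and let $\varphi$ be the potential of $Z$.

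We first show that each $u_j\notin\mathcal T$ is a Gaussian direction of $Y_{\mathcal S}$. This is immediate if $u_j\in\mathcal T^\perp$. Otherwise, taking $j=1$, write

$$u_1=p\cos\theta_0+q\sin\theta_0,\qquad0<\theta_0<\pi/2,$$

with unit vectors $p\in\mathcal T$ and $q\in\mathcal T^\perp$. Both are orthogonal to $u_2,\dots,u_r$. Varying the angle gives a curve of subspaces and coordinate vectors $Z(\theta)$.

By (2) and (4), the function $\theta\mapsto\mathbb E\varphi(Z(\theta))$ has a local maximum at $\theta_0$. The variable $N=\sqrt\beta\langle q,Y\rangle$ is Gaussian and independent of $Y_{q^\perp}$, and

$$\frac{dZ_1}{d\theta}=-Z_1\tan\theta+\frac N{\cos\theta}.$$

Lemma 1(ii) justifies differentiating under the expectation. Gaussian integration by parts gives $\mathbb E[N\partial_1\varphi(Z)]=\beta\sin\theta_0\,\mathbb E\partial_1^2\varphi(Z)$. Consequently,

$$0=\frac d{d\theta}\mathbb E\varphi(Z(\theta))\Big|_{\theta_0}=-Q(e_1)\tan\theta_0.$$

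Lemma 2 proves the claim.

Let $\mathcal S_0$ be spanned by the $u_j$ lying in $\mathcal T$, and $\mathcal S_1$ by the others. If $\mathcal S_1=\{0\}$, then $\mathcal S\subseteq\mathcal T$. Otherwise $Y_{\mathcal S_1}$ is Gaussian and independent of $Y_{\mathcal S_0}$, so

$$\varphi(z_0,z_1)=\varphi_0(z_0)+a|z_1|^2+b.$$

Replace $\mathcal S_1$ by any nearby subspace of $\mathcal S_0^\perp$, and call the new coordinate vector $\tilde Z$. Since $Y$ is white, $\mathbb E\varphi(\tilde Z)=\mathbb E\varphi(Z)$. Inequality (4) and local optimality force $\tilde Z$ and $Z$ to have the same law.

Thus $\langle w,Y\rangle$ is Gaussian and independent of $Y_{\mathcal S_0}$ for all $w$ in a nonempty open cone of $\mathcal S_0^\perp$. This cone contains a basis, so $Y_{\mathcal S_0^\perp}$ has all exponential moments by Hölder's inequality. For $t\in\mathcal S_0$, the identity

$$\mathbb Ee^{i\langle t,Y\rangle+\langle w,Y\rangle}=\chi(t)e^{\langle w,w\rangle/2}$$

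extends analytically from the cone to all complex $w$. Every unit vector in $\mathcal S_0^\perp$ is therefore a Gaussian direction of $Y$. Hence $\mathcal T\subseteq\mathcal S_0\subseteq\mathcal S$.

If $r\ge\dim\mathcal T$, either alternative implies $\mathcal T\subseteq\mathcal S$. All $r$-dimensional subspaces containing $\mathcal T$ give the same projected law up to isometry, and so the same loss. A global minimizer exists by continuity and compactness, which completes the proof. ∎

*Proof of Theorem 3.* Let $U$ and $U_\perp$ be orthonormal frames of $\mathcal S$ and $\mathcal S^\perp$. Put $\xi=\sqrt\beta U^TY$ and $\eta=\sqrt\beta U_\perp^TY$. By polar decomposition, $\mathcal S'$ has a frame

$$UM+U_\perp D,\qquad M=(I-D^TD)^{1/2}.\tag{9}$$

Its coordinate vector is $Z=M\xi+D^T\eta$. Write $\delta=\|D\|_F=\operatorname{dist}(\mathcal S',\mathcal S)$, and note that $\|I-M\|\le\delta^2$.

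Since $\eta$ is centered and independent of $\xi$, every potential $\psi$ satisfies

$$\begin{aligned}\mathbb E[\psi(Z)-\psi(\xi)]={}&\mathbb E[\psi(M\xi)-\psi(\xi)]\\&+\mathbb E\big[\psi(M\xi+D^T\eta)-\psi(M\xi)-\langle\nabla\psi(M\xi),D^T\eta\rangle\big].\end{aligned}\tag{10}$$

By Lemma 1(ii), both integrands are bounded in absolute value by $C\delta^2(1+|\xi|^2)(1+|\eta|^2)$. This is integrable by independence.

Take $\psi$ to be the potential of $Z$, and let $\delta\to0$ along a sequence on which $D/\delta\to\bar D$. Write $B=\bar D^T\bar D$, so that $\operatorname{Tr}B=1$. Let $\varphi$ be the potential of $\xi$. By Lemma 1(iii) and dominated convergence,

$$\frac2{\delta^2}\mathbb E[\psi(Z)-\psi(\xi)]\longrightarrow-\mathbb E\langle B\xi,\nabla\varphi(\xi)\rangle+\beta\,\mathbb E\operatorname{Tr}\big(B\nabla^2\varphi(\xi)\big).$$

Diagonalizing $B$ shows that this limit is at most $-\min_{|u|=1}Q(u)$, which is negative by Lemma 2. Inequality (4) gives $V(Z)-V(\xi)\le2\mathbb E[\psi(Z)-\psi(\xi)]$. Every sequence of subspaces approaching $\mathcal S$ has a subsequence of the kind considered, so (2) finishes the proof. ∎

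The remaining proofs use an expansion for small $\beta$. For a unit vector $u$, write $Y_u=\langle u,Y\rangle$ and $V_\beta(u)=V(\sqrt\beta\,Y_u)$.

**Lemma 3.** *Let $Y$ be white and sub-Gaussian, and let $p\ge3$. Suppose the moments of $Y_u$ of order less than $p$ do not depend on $u$. Let $\kappa(u)$ be its $p$-th cumulant. For $\beta\le1$ and unit vectors $u,w$,*

$$\frac{V_\beta(w)-V_\beta(u)}2\ge\frac{\beta^p}{p!}\kappa_\beta(u)\big(\kappa(w)-\kappa(u)\big)+\mathbb E\big[R(\beta Y_w)-R(\beta Y_u)\big].\tag{11}$$

*Here $\kappa_\beta\to\kappa$ uniformly as $\beta\to0$. The function $R=R_{\beta,u}$ satisfies $|R^{(j)}(s)|\le C|s|^{p+1-j}$ for $j=0,1,2$, with $C$ independent of $\beta$ and $u$.*

*Proof.* Let $\varphi$ be the potential of $\sqrt\beta\,Y_u$. Then $\varphi(\sqrt\beta x)=\varphi(0)+\Lambda(\beta x)$, where $\Lambda$ is the cumulant generating function of the law with density

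$$h(x)=e^{-\varphi(\sqrt\beta x)-\varphi(0)}$$

relative to $P_{Y_u}$. By (5), $h\le e^\beta$. Hence $\mathbb E(h(Y_u)-1)^2\le e^\beta-1$, and each moment of this law converges to that of $Y_u$, uniformly in $u$.

Set $\kappa_\beta(u)=\Lambda^{(p)}(0)$, and let $R$ be $\Lambda$ minus its Taylor polynomial of degree $p$. The bound $h\le e$ gives uniform sub-Gaussian tails. Thus $\Lambda^{(p+1)}$ is uniformly bounded on $[-1,1]$, and $|\Lambda(s)|\le C(1+s^2)$. The argument of Lemma 1(ii) gives $|\Lambda'(s)|\le C(1+|s|)$ and $\Lambda''(s)\le C(1+s^2)$. These estimates prove the bounds on $R$.

Now apply (4). The terms of degree less than $p$ cancel, and the difference of the $p$-th moments is $\kappa(w)-\kappa(u)$. ∎

*Proof of Theorem 1.* By (1), $L_\lambda(\mathcal S)=S_\lambda(P_{Y_{\mathcal S}},P_Y)\ge0$, so projections do not increase $V$. Neither does a linear contraction $M$, since it is the isometry $z\mapsto(Mz,(I-M^TM)^{1/2}z)$ followed by a projection.

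Assume (a). Write $AY=K^{1/2}\xi$, where $K$ is its covariance and $\xi$ is orthogonally invariant. Up to an isometry, $U^TAY$ has the law of $(s_i\xi_i)_{i\le r}$, where $s_i^2$ is the $i$-th largest eigenvalue of $U^TKU$. By interlacing, $s_i^2$ is at most the $i$-th largest eigenvalue of $K$. Every projection is therefore a contraction of the PCA projection in law. This proves (b), which implies (c).

Assume (c). We may take $Y$ white. Apply (c) to $A=\sqrt{\beta\lambda/2}\,(I+\delta uu^T)$ with arbitrary $\beta>0$, and let $\delta\downarrow0$. This shows that every $u$ maximizes $V_\beta$, so $V_\beta$ is constant on the sphere.

Suppose the moments of $Y_u$ below order $p$ are constant in $u$, as they are for $p=3$. Dividing (11) by $\beta^p$ and letting $\beta\to0$ gives

$$\kappa(u)\big(\kappa(w)-\kappa(u)\big)\le0\quad\text{for all }u,w.$$

Any positive value of $\kappa$ is its maximum, and any negative value is its minimum. So $\kappa$ takes at most three values. It is continuous on the connected sphere, hence constant.

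By induction, all moments of $Y_u$ are independent of $u$. Sub-Gaussian laws are determined by their moments, so the characteristic function of $Y$ is radial. ∎

*Proof of Theorem 4.* We use the Darmois–Skitovich theorem: if two linear forms in independent variables are independent, every variable appearing in both is Gaussian.

For the last assertion, (2) and (6) show that a basis is optimal exactly when the variables $\langle u_j,Y\rangle$ are independent. Each non-Gaussian coordinate then appears in only one of them, which forces a signed permutation.

For (a), let $Y_1,\dots,Y_k$ be the non-Gaussian coordinates. By Theorem 2, an optimal unit vector $u$ lies in the span of their axes. We use an orthogonal change of variables, in the spirit of entropy arguments for symmetric variables (Hao and Jog, 2018).

Define the Jordan–Wigner matrices $\Gamma_1,\dots,\Gamma_k$, indexed by $s\in\{0,1\}^k$, by

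$$(\Gamma_ix)_s=(-1)^{s_1+\dots+s_{i-1}}x_{s\oplus e_i}.$$

They are symmetric, square to the identity and anticommute. Hence $O=\sum_iu_i\Gamma_i$ is orthogonal. Let $\Xi$ consist of $2^k$ independent copies of $\sqrt\beta\,Y_1$. By symmetry, each coordinate of $O\Xi$ has the law of $\sqrt\beta\,Y_u$. Inequality (6) gives

$$2^kV_\beta(e_1)=V(\Xi)=V(O\Xi)\ge2^kV_\beta(u).$$

Optimality forces equality, so the coordinates of $O\Xi$ are independent. If $u_i$ and $u_j$ were both nonzero for $i\ne j$, the coordinates indexed by $e_i$ and $e_j$ would both involve $\Xi_0$. Then $Y_1$ would be Gaussian, a contradiction.

For (b), assume $d\ge2$. Let $p\ge3$ be the least order at which some coordinate has a nonzero cumulant. Lemma 3 applies, with $\kappa(u)=\sum_i\kappa(e_i)u_i^p$. Suppose there are $\beta_n\to0$ and maximizers $u_n$ of $V_{\beta_n}$ that lie on no axis. Pass to a subsequence with $u_n\to u$.

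First, $\kappa(u)\ne0$. Otherwise, by connectedness, we could choose $w,w'$ with $\kappa(w)=2\kappa(w')\ne0$. Applying (11) from $u_n$ to $w'$, and then from $w'$ to $w$, would give

$$V_{\beta_n}(w)-V_{\beta_n}(u_n)\ge\frac{2\beta_n^p}{p!}\big(\kappa(w')^2+o(1)\big)>0.$$

Next, (11) gives $\kappa(u)\kappa(w)\le\kappa(u)^2$ for all $w$. Taking $w=\pm e_i$ with the sign of $u_i$, and summing with weights $|u_i|^p$, yields $\sum_i|u_i|^p\ge1$. Thus $u$ lies on an axis. This step is the usual argument for cumulant criteria (Delfosse and Loubaton, 1995).

Finally, write $Y_{u_n}=\sqrt{1-\delta_n^2}\,Y_u+\delta_n\eta_n$. Here $0<\delta_n\to0$, and $\eta_n$ is centered, uniformly sub-Gaussian and independent of $Y_u$. Then

$$\kappa(u)-\kappa(u_n)=\big(\tfrac p2\kappa(u)+o(1)\big)\delta_n^2.$$

Apply (11) from $u_n$ to $u$. Decomposing its remainder as in (10) and using the bounds on $R'$ and $R''$ shows that the remainder is $O(\beta_n^{p+1}\delta_n^2)$. Therefore

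$$0\ge V_{\beta_n}(u)-V_{\beta_n}(u_n)\ge\frac{\beta_n^p\delta_n^2}{p!}\big(p\kappa(u)^2+o(1)\big),$$

which is a contradiction. ∎

## 4 Estimation Error of the Empirical Solution

We now replace $P_Y$ by the empirical distribution of $n$ independent samples. Identity (1) still applies. Let $\mathcal S_n$ be the subspace chosen by any global minimizer of the empirical problem.

**Theorem 5.** *Let $Y$ be white and sub-Gaussian, and let $r=\dim\mathcal T\ge1$. For $n\ge\max\{d,2\}$, with probability at least $1-C/n$,*

$$\operatorname{dist}^2(\mathcal S_n,\mathcal T)\le C\,\frac{(d+\log^rn)\log^2n}{n}.$$

*The constant $C$ depends only on $\lambda$ and the law of $Y_{\mathcal T}$, viewed as a law on $\mathbb R^r$. It does not depend on $d$.*

For a fixed non-Gaussian component, a number of samples nearly linear in the ambient dimension is therefore enough. The order of the first non-Gaussian moment affects only the constant.

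### 4.1 Proof

Constants below have the dependence stated in the theorem, and $\mathbb E_n$ denotes the sample average.

**Quadratic growth.** Use frames $U$ of the form (9), with $\mathcal T$ as the reference subspace. Write $Z_U=\sqrt\beta U^TY$ and $\delta_U=\operatorname{dist}(\operatorname{Im}U,\mathcal T)$. Let $\xi$ be the scaled coordinate vector of $Y_{\mathcal T}$, with potential $\varphi_*$.

Because $Y_{\mathcal T^\perp}$ is independent Gaussian noise, the law of $Z_U$ depends only on $D^TD$ and the law of $\xi$. Every such law already occurs in dimension $2r$. Theorems 2 and 3 and compactness, applied in that dimension, give

$$V(\xi)-V(Z_U)\ge2c\,\delta_U^2\quad\text{for all }U.\tag{12}$$

**Reduction to a finite class.** For $n\ge d$, the sample second-moment matrix has operator norm at most a constant, with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). On this event, all empirical laws of the $Z_U$ have second moment at most a constant $m\ge\beta r$. Let $\mathcal F$ be the set of potentials of laws on $\mathbb R^r$ with this moment bound.

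Let $R^2$ be a large constant multiple of $\log n$, and let $\Pi_q$ project $L^2(\gamma)$ onto polynomials of degree at most $q$. The Hermite expansion gives

$$\|k_x-\Pi_qk_x\|_\gamma^2=\sum_{j>q}\frac{|x|^{2j}}{j!}\le2^{-q}e^{2|x|^2}.$$

By (3) and Lemma 1(ii), any two members of $\mathcal F$ satisfy

$$\sup_{|x|\le R}|\varphi(x)-\tilde\varphi(x)|\le e^{2R^2+m}\big(\|\Pi_q(f-\tilde f)\|_\gamma+2^{1-q/2}\big).$$

Take $q$ to be a large multiple of $\log n$. The range of $\Pi_q$ has dimension at most $(q+1)^r$. Thus $\mathcal F$ has a $1/n$-net, in the uniform norm on this ball, of log-cardinality at most $C\log^{r+1}n$. The frames have a $1/n$-net in Frobenius norm of log-cardinality at most $Cd\log n$.

Let $\hat U$ be the frame of $\mathcal S_n$, and $\hat\varphi$ the potential of the empirical law of $Z_{\hat U}$. Optimality and (4) give

$$\mathbb E_n\hat\varphi(Z_{\hat U})\ge\mathbb E_n\varphi_*(\xi).$$

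Let $(U,\varphi)$ be a net pair approximating $(\hat U,\hat\varphi)$. Replacing $\hat U$ by $U$ changes the left side by at most $C/n$, by the gradient and sample moment bounds. Also $\hat\varphi\le\varphi+1/n+T$, where $T(x)=(|x|^2+m)\mathbf 1\{|x|>R\}$. Consequently,

$$\mathbb E_n\ell\ge-C/n,\qquad\ell=\varphi(Z_U)-\varphi_*(\xi)+T(Z_U).\tag{13}$$

**A bound for one pair.** Fix a net pair and put $\Delta=\mathbb E[\varphi_*(\xi)-\varphi(Z_U)]$. By (4) and (12), $\Delta\ge c\delta_U^2$. Write $\ell=\ell_1+\ell_2+T(Z_U)$, where

$$\ell_1=\varphi(Z_U)-\varphi(\xi),\qquad\ell_2=\varphi(\xi)-\varphi_*(\xi).$$

The gradient bound gives $\mathbb E\ell_1^2\le C\delta_U^2$, and (10) gives $|\mathbb E\ell_1|\le C\delta_U^2$. In the latter estimate the noise enters only through $\mathbb E|D^T\eta|^2=\beta\delta_U^2$, so the constant is independent of $d$. Hence $-\mathbb E\ell_2\le C\Delta$.

Both $|\ell|$ and $|\ell_2|$ are at most $F=C(1+|Z_U|^2+|\xi|^2)$, which has uniformly exponential tails. Taking $R^2$ and $b$ to be sufficiently large multiples of $\log n$, we obtain

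$$\mathbb E[T(Z_U)+T(Z_U)^2]\le1/n,\qquad\mathbb E[F^2e^{F/b};F>b]\le1/n.$$

Lemma 1(i) gives $\mathbb Ee^{\ell_2}\le1$. Since $x^2\le(2+b)(e^x-1-x)$ for $x\ge-b$, it follows that

$$\mathbb E\ell_2^2\le(2+b)(-\mathbb E\ell_2)+1/n.$$

Thus $\mathbb E\ell^2\le Cb\Delta+C/n$. For $0<\tau\le1/b$, Taylor's formula now gives

$$\mathbb Ee^{\tau\ell}\le1-\tau\Delta+C\tau^2b\Delta+C/n.$$

Choose $\tau$ to be a small constant multiple of $1/b$. By Markov's inequality, this pair satisfies (13) with probability at most

$$C\exp\left(-\frac{n\Delta}{C\log n}\right).$$

A union bound shows that, with probability at least $1-C/n$, every net pair satisfying (13) has $\Delta\le C(d+\log^rn)\log^2n/n$. Since $\Delta\ge c\delta_U^2$ and $\delta_{\hat U}\le\delta_U+1/n$, the theorem follows. ∎

## 5 Computational Considerations

The absence of spurious local minima in Theorem 2 can fail when $r<\dim\mathcal T$. Let $Y$ consist of two independent signs, and project onto the line at angle $\theta$. For a finitely supported law $\mu$, the optimal self-coupling tends to the identity coupling as $\lambda\to0$, and $W_{2,\lambda}^2(\mu,\mu)/\lambda$ tends to the entropy of $\mu$. This entropy is $\frac32\log2$ at $\theta=\pi/4$, and $2\log2$ at $\pi/8$ and $3\pi/8$. For small $\lambda$ there is therefore a local minimizer between the last two angles. By Theorem 4(a), it is not global. Shannon entropy has similar local minima (Vrins et al., 2007).

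Theorem 5 concerns a global empirical minimizer, and we do not claim that one can be found efficiently. Statistical query lower bounds for finding a hidden non-Gaussian direction (Diakonikolas et al., 2017) suggest that this is hard in general.

## 6 Conclusion

Replacing the Wasserstein distance by the Sinkhorn divergence changes what a low-rank generator learns. The agreement with PCA is a consequence of elliptical symmetry. On whitened data the Sinkhorn GAN recovers the non-Gaussian subspace, which the unregularized loss cannot detect.

We have not decided whether a single rank-one Sinkhorn GAN selects an independent source for arbitrary sources at every $\lambda$. This would follow from

$$V(\sqrt t\,A+\sqrt{1-t}\,B)\le tV(A)+(1-t)V(B)$$

for independent centered $A$ and $B$ and $t\in[0,1]$, an entropy power inequality for self-transport that we leave open.
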